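# The Approximability of Concise Local Explanations on Hereditary Classes of Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An anchor explains the decision of a black-box model on an example by a set of features. It should be small, and it should cover many examples. We determine the hereditary classes of data on which both goals can be approximated within factors independent of the amount of data, assuming FPT ≠ W[1].

Suppose that an anchor of size $k$ has coverage $c$. If the incidence graph of the data excludes any fixed bipartite graph as an induced subgraph, we find an anchor of size $O(k\log k)$ and coverage at least $c/k^{O(\log k)}$ in deterministic polynomial time. The constants and the degree of the polynomial depend on the excluded graph, but not on $k$. On unrestricted data, no fixed-parameter algorithm attains coverage $c/\gamma(k)$ for a computable $\gamma$, unless FPT = W[1]. For bounded twin-width or bounded Littlestone dimension we reduce the loss to a polynomial in $k$. In the latter case a polynomial loss is necessary under the Exponential Time Hypothesis.

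Our main tool is a decomposition theorem for set systems of bounded VC-dimension. It provides a family of polynomial size, with degree independent of $k$, such that every $k$-fold intersection is, up to *relative* error $\varepsilon$, a union of $k^{O(\log k)}\varepsilon^{-O(1)}$ of its members.

## 1 Introduction

A local explanation justifies a single decision of a machine learning model. Anchors [Ribeiro *et al.*, 2018] do so without access to the model's internals. An anchor for an example $x$ is a set of features such that all examples agreeing with $x$ on these features receive the same class as $x$. A small anchor is easy to read. An anchor of large *coverage*, that is, one that applies to many other examples, is well supported by the data.

Ordyniak *et al.* [2023] initiated the complexity analysis of finding an anchor of size at most $k$ and coverage at least $c$. They showed that the problem is W[2]-hard in $k$. They also gave fixed-parameter algorithms for rank-width, for $k$ plus the maximum difference, and for $k$ plus twin-width when a contraction sequence is supplied. By the recent theorem of Dreier *et al.* [2026], the problem is fixed-parameter tractable in $k+c$ on every monadically dependent class. However, simple data escapes all these restrictions, for instance points in the plane described by linear threshold features. This raises the question of how little structure suffices to find provably good anchors.

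We show that, if approximation is allowed, *any* nontrivial hereditary restriction suffices. On every hereditary class of incidence graphs other than the class of all bipartite graphs, an anchor of size $O(k\log k)$ and coverage $c/k^{O(\log k)}$ can be found in polynomial time, provided that one of size $k$ and coverage $c$ exists. These are the hereditary classes of bounded VC-dimension. The algorithm needs no decomposition as input, assumes nothing about the classifier, and extends to explanations that make errors. On the one remaining class, no loss bounded in terms of $k$ is achievable unless FPT = W[1]. Table 1 gives the full picture.

| Restriction | Loss in coverage achieved | Loss ruled out |
|---|---|---|
| twin-width $\le w$ | $k^{O(1)}$ (Theorem 19) | |
| Littlestone dimension $\le\lambda$ | $O(k\log k)^{\lambda}$ (Theorem 9) | $k^{\lfloor\lambda/4\rfloor-\delta}$ (Theorem 6) |
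| VC-dimension $\le d$ | $k^{O(\log k)}$ (Theorem 11) | $k^{\lfloor d/4\rfloor-\delta}$ (Theorem 6) |
| none | | every computable $\gamma(k)$ (Theorem 4) |

*Table 1: Polynomial-time approximability for fixed $w,\lambda,d$. The algorithms return anchors of size $O(k\log k)$, and the lower bounds hold for anchors of any size. The middle two lower bounds hold for $\lambda,d\ge4$ and $0<\delta<1$ under the Exponential Time Hypothesis (ETH). The last assumes FPT ≠ W[1].*

The bound on the size comes from the standard approximation of HITTING SET in bounded VC-dimension [Brönnimann and Goodrich, 1995]. Some slack is needed here, since exact minimization remains W[1]-hard [Bringmann *et al.*, 2016].

Our contribution is the bound on the coverage. An anchor may cover only a tiny fraction of the data, and then the additive guarantees obtained by sampling say nothing. For the same reason, it does not help to approximately minimize the number of examples that are lost. Fixed-parameter approximation schemes for MAXIMUM COVERAGE in bounded VC-dimension [Badanidiyuru *et al.*, 2012; Bhore *et al.*, 2026; Kundu *et al.*, 2026] maximize a *union* of $k$ sets, where a single set already achieves a $1/k$ fraction of the optimum. The coverage of an anchor is an *intersection* of $k$ sets, which can be far smaller than each of them. We know of no earlier multiplicative guarantee for it in bounded VC-dimension that depends only on $k$.

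In geometry, one would triangulate the intersection of $k$ halfspaces and enumerate the polynomially many possible simplices. Such cell decompositions exist in distal structures [Chernikov *et al.*, 2020], but not in general set systems of bounded VC-dimension (compare [Alon *et al.*, 1987]). Our main technical result, Theorem 12, shows that they do exist if a small relative error and quasi-polynomially many cells are allowed. Its proof borrows the idea of recursing on the parts crossed by a set from partition trees [Chazelle and Welzl, 1989]. A recursion that uses packings to reduce a size $R$ to $R^{1-\Omega(1)}$ also occurs in work on teaching and compression [Moran *et al.*, 2015].

An *fpt-algorithm* runs in time $g(k)\|I\|^{O(1)}$ for a computable $g$. For W[1], ETH and further background, see [Cygan *et al.*, 2015].

## 2 Problem Definition

We use the model of Ordyniak *et al.* [2023]. A *classified data set (CDS)* $(E,F,m)$ consists of a finite set $F$ of features, a finite multiset $E$ of examples $e:F\to\mathbb Z$, and a class $m(e)$ for each example. Copies of an example are treated as distinct elements.

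Fix $x\in E$. The examples in $E\setminus\{x\}$ of class $m(x)$ are *positive* and form the set $P$. The examples of other classes are *negative* and form the set $N$. For $f\in F$ and $A\subseteq F$, put
$$D_f=\{e\in P\mid e(f)\ne x(f)\},\qquad \operatorname{cov}(A)=P\setminus\bigcup_{f\in A}D_f .$$
The *coverage* of $A$ is $|\operatorname{cov}(A)|$. An *error* of $A$ is a negative example that agrees with $x$ on all of $A$. An *anchor* is a set of features without errors.

> **MINIMUM ANCHOR (MA)**
>
> *Input:* A CDS $(E,F,m)$, an example $x\in E$, and integers $k,c$.
>
> *Question:* Does $x$ have an anchor with at most $k$ features and coverage at least $c$?

An *$(\ell,\gamma)$-approximation* for MA is an algorithm that, on every yes-instance, returns an anchor of size at most $\ell(k)$ and coverage at least $c/\gamma(k)$. We call $\gamma$ the *loss*.

We write $n=|E|+|F|$ and assume $2\le k\le n$. Smaller values of $k$ are handled by exhaustive search, and larger ones can be lowered to $n$. The symbol $\log$ denotes the binary logarithm, and $\mathrm e$ is Euler's number. All algorithms are deterministic.

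## 3 Structural Parameters

The *incidence graph* $G(I)$ of an instance $I$ has the sides $E\setminus\{x\}$ and $F$, and it joins $e$ to $f$ if $e(f)\ne x(f)$. Our bipartite graphs have a designated example side and feature side, which isomorphisms preserve. A class of such graphs is *hereditary* if it is closed under isomorphism and vertex deletion. It is *proper* if it omits some bipartite graph.

**VC-dimension.** A set $Y$ of vertices on one side is *shattered* if each subset of $Y$ is the neighborhood in $Y$ of some vertex on the other side. We let $vc(I)$ be the largest size of a shattered set on either side of $G(I)$. For example, $vc(I)\le r+1$ if the examples are points in $\mathbb R^r$ and the features are linear threshold tests.

**Littlestone dimension.** Consider complete binary decision trees whose inner nodes test whether an example agrees with $x$ on some feature. For a nonempty set $Q$ of examples, $ld(Q)$ is the largest depth of such a tree in which every leaf is reached by a member of $Q$. We put $ld(I)=ld(E\setminus\{x\})$, or $0$ if this set is empty. A shattered set of features has size at most $ld(I)$. If $2^j$ examples are shattered, then so are $j$ features [Assouad, 1983]. Hence $vc(I)<2^{ld(I)+1}$.

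**Twin-width.** The twin-width of $I$ is that of $G(I)$. It is bounded whenever treewidth or rank-width is. We need only the consequences stated in Proposition 20, which include bounded VC-dimension.

The following standard fact explains the role of the VC-dimension.

**Observation 1.** *Every proper hereditary class of bipartite graphs has bounded VC-dimension.*

*Proof.* Let $H$ be an omitted graph, and suppose that a graph in the class has a shattered set of $|V(H)|$ features. Identify this set with $V(H)$. For each example $v$ of $H$, choose an example whose neighborhood in the set is $\{v\}\cup N_H(v)$. The chosen examples are distinct, and together with the features of $H$ they induce a copy of $H$, a contradiction. Shattered sets of examples are treated symmetrically. □

We can now state the classification. It follows from Observation 1 and Theorems 4 and 11.

**Theorem 2.** *Let $\mathcal G$ be a hereditary class of bipartite graphs, and restrict* MA *to instances $I$ with $G(I)\in\mathcal G$.*

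1. *If $\mathcal G$ is proper, there is a polynomial-time $(O(k\log k),k^{O(\log k)})$-approximation. The constants and the degree of the polynomial depend only on $\mathcal G$.*
2. *Otherwise, unless* FPT = W[1]*, no fpt-algorithm is an $(\ell,\gamma)$-approximation for any $\ell$ and any computable $\gamma$.*

## 4 Hardness Results

Both lower bounds concern the coverage alone and are derived from known gap theorems. In both reductions the features are Boolean and $x$ is the all-zero example. We therefore specify an example by the features on which it disagrees with $x$.

**Proposition 3** (Lin 2018, as stated by Chen and Lin 2019)**.** *Let $G$ be a graph on $\nu$ vertices, let $6\mid q+1$, and suppose that $\lceil\nu^{6/(q+6)}\rceil>(q+6)!$. Put $k=\binom q2$. One can construct in polynomial time a bipartite graph with sides $U,W$ and the following properties. If $G$ has a $q$-clique, some $k$ vertices of $U$ have at least $\nu^{6/(q+1)}$ common neighbors. Otherwise, any $k$ vertices of $U$ have at most $(q+1)!$ common neighbors.*

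**Theorem 4.** *Let $\gamma$ be a computable function with positive integer values. Unless* FPT = W[1]*, no fpt-algorithm finds, on every yes-instance of* MA*, an anchor of any size with coverage at least $c/\gamma(k)$. This holds even if each feature distinguishes $x$ from exactly one negative example.*

*Proof.* We decide whether a graph $G$ has a $q$-clique. By adding universal vertices, assume $6\mid q+1$. Put $k=\binom q2$ and $c=\gamma(k)(q+1)!+1$. If the size condition of Proposition 3 fails or $\nu^{6/(q+1)}<c$, then $\nu$ is bounded by a computable function of $q$, and we use exhaustive search.

Otherwise, construct the graph of Proposition 3. Compute in time $2^{O(k)}|U|^{O(1)}$ a family of colorings $\chi:U\to\{1,\dots,k\}$ such that each $k$-subset of $U$ is colored injectively by one of them [Alon *et al.*, 1995]. For each $\chi$, build an instance with feature set $U$ and the above $k,c$. Each $w\in W$ gives a positive example that disagrees with $x$ exactly on the non-neighbors of $w$. Each color $j$ gives a negative example that disagrees with $x$ exactly on $\chi^{-1}(j)$.

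The anchors are the sets containing all $k$ colors, and the coverage of a set is its number of common neighbors. If $G$ has a $q$-clique, one of the instances is a yes-instance, and on it the assumed algorithm returns an anchor of coverage greater than $(q+1)!$. If $G$ has no $q$-clique, none of the instances has such an anchor. It thus suffices to run the algorithm on each instance up to its time bound and check the outputs. □

A *complete 2-CSP* has $k$ variables over an alphabet $\Sigma$ and one constraint on each pair of variables. Its *value* is the largest fraction of constraints satisfied by an assignment.

**Proposition 5** (Dinur and Manurangsi 2018, Theorems 1 and 2)**.** *Under ETH, no polynomial-time algorithm distinguishes complete 2-CSPs of value $1$ from those of value less than $2^{(\log k)^{3/4}}/k$. Under Gap-ETH, no fpt-algorithm with parameter $k$ does.*

The next reduction encodes values of variables as Kundu *et al.* [2026] do for PARTIAL SET COVER, and applies this encoding to tuples of constraints.

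**Theorem 6.** *Fix an integer $r\ge1$ and $0<\delta<1$. Under ETH, no polynomial-time algorithm finds, on every yes-instance with $vc(I)\le4r$ and $ld(I)\le4r$, an anchor of any size with coverage at least $c/k^{r-\delta}$. Under Gap-ETH, no fpt-algorithm does.*

*Proof.* Take a complete 2-CSP on $k$ variables. The features are the pairs $(v,a)$ of a variable $v$ and a value $a\in\Sigma$. A partial assignment $\alpha$ defines the example that disagrees with $x$ on $(v,a)$ exactly if $v\in\operatorname{dom}\alpha$ and $\alpha(v)\ne a$.

For each variable $v$, add the negative example defined by $v\mapsto *$, where $*\notin\Sigma$. For each $r$-tuple of constraints, and each assignment $\alpha$ to its variables that satisfies all $r$ of them, add the positive example defined by $\alpha$. Put $c=\binom k2^r$.

For a total assignment $\sigma$, let $A_\sigma$ consist of the $k$ features $(v,\sigma(v))$. The anchors are exactly the supersets of the sets $A_\sigma$. If $\sigma$ satisfies $j$ constraints, then $A_\sigma$ has coverage $j^r$. So value $1$ gives a yes-instance. In the other case of Proposition 5, every anchor has coverage less than $c\,(2^{(\log k)^{3/4}}/k)^r$. This is at most $c/k^{r-\delta}$ once $k$ exceeds a constant, and smaller $k$ are solved by exhaustive search.

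It remains to bound the dimensions. Suppose that every leaf of a tree of depth $4r+1$ is reached by an example. Walk down from the root, answering "disagree" at the first test involving a variable and "agree" at the second. After these two answers $\alpha(v)$ is known, so a third test involving $v$ would have an unreachable child. The walk therefore meets at least $2r+1$ variables. All of them lie in the domain of an example reaching its leaf, but domains have size at most $2r$. Hence $ld(I)\le4r$, which also bounds the shattered sets of features.

Now take $z=4r+1$ examples. Their assignments involve at most $2rz$ variables and at most $2rz$ pairs $(v,\alpha(v))$. For each involved variable, all its remaining features have the same neighborhood among the $z$ examples. The features of other variables have no neighbor there. So there are at most $1+4rz=1+z(z-1)<2^z$ neighborhoods, and the examples are not shattered. □

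## 5 Algorithms Using Containers

All our algorithms separate the two objectives. They first list sets of features within which *every* small choice has good coverage. They then search these sets for a small anchor and ignore the coverage. We borrow the name for such sets from the hypergraph container method [Balogh *et al.*, 2015; Saxton and Thomason, 2015].

A family $\mathcal X$ of subsets of $F$ is a *$(k,\ell,\gamma)$-container family* if for every $A\subseteq F$ with $|A|\le k$ there is an $X\in\mathcal X$ such that $A\subseteq X$ and
$$|\operatorname{cov}(B)|\ge|\operatorname{cov}(A)|/\gamma\qquad\text{for all }B\subseteq X\text{ with }|B|\le\ell .$$

**Proposition 7** (Haussler and Welzl 1987; Brönnimann and Goodrich 1995)**.** *Fix $d$. Let $\mathcal S$ be a family of subsets of $X$ that shatters no $d+1$ elements, let $y$ be nonnegative rational weights on $X$, and let $r\ge2$ be an integer. One can find in polynomial time a set of $O(r\log r)$ elements that meets every $S\in\mathcal S$ with $y(S)>y(X)/r$.*

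**Lemma 8.** *For every fixed $d$ there are an integer function $\ell=\ell(k)\ge2$ with $\ell=O(k\log k)$ and a polynomial-time algorithm with the following behavior. It receives an instance with $vc(I)\le d$, an integer $b\ge0$, and a $(k,\ell,\gamma)$-container family $\mathcal X$. If some set $A$ of at most $k$ features has at most $b$ errors and coverage at least $c$, it returns a set of at most $\ell$ features with at most $2b$ errors and coverage at least $c/\gamma$.*

*Proof.* For $X\in\mathcal X$ and $e\in N$, let $S_e=\{f\in X\mid e(f)\ne x(f)\}$. Consider the following linear constraints on nonnegative variables $y_f$ ($f\in X$) and $z_e$ ($e\in N$):
$$y(X)\le k,\qquad \sum_{e\in N}z_e\le b,\qquad y(S_e)+z_e\ge1\quad(e\in N).$$
If they are feasible, compute a solution and apply Proposition 7 with $r=2k$. This gives a set $B_X\subseteq X$ of size at most $\ell=O(k\log k)$. If $z_e<1/2$, then $y(S_e)>1/2\ge y(X)/(2k)$, so $e$ is not an error of $B_X$. Thus $B_X$ has at most $2b$ errors.

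Return the set $B_X$ of largest coverage. For the container $X$ promised for $A$, the constraints are feasible, and $B_X$ has coverage at least $c/\gamma$. □

For $b=0$, the output is an anchor. Any other HITTING SET routine can replace the linear program. In particular, if a smallest anchor within a given set of features can be found efficiently, one can take $\ell=k$.

For bounded Littlestone dimension, containers are easy to obtain from the "good set" argument of Malliaris and Shelah [2014].

**Theorem 9.** *For every fixed $\lambda\ge1$,* MA *has a polynomial-time $(O(k\log k),O(k\log k)^\lambda)$-approximation on instances with $ld(I)\le\lambda$.*

We use the following form of uniform convergence.

**Proposition 10** (Vapnik and Chervonenkis 1971)**.** *For every $d$ there is a $q$ with the following property. If $vc(I)\le d$ and $\emptyset\ne C\subseteq P$, there is a sequence of $q$ members of $C$ such that, for every $f\in F$, the fraction of its terms in $D_f$ differs from $|C\cap D_f|/|C|$ by at most $1/5$.*

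*Proof of Theorem 9.* Put $d=2^{\lambda+1}$, and take $\ell$ from Lemma 8 and $q$ from Proposition 10. For each sequence of $q$ positive examples, form the set of all $f$ such that fewer than half of its terms lie in $D_f$. Let $\mathcal X$ consist of $F$ and these at most $n^q$ sets. By Lemma 8, it suffices to show that $\mathcal X$ is a $(k,\ell,2(2\ell)^\lambda)$-container family.

If $\operatorname{cov}(A)$ is empty, use the container $F$. Otherwise, put $\theta=1/(2\ell)\le1/4$ and start with $C=\operatorname{cov}(A)$. Suppose that some $D_f$ splits $C$ into two parts, both larger than $\theta|C|$. One of the parts has smaller Littlestone dimension than $C$, since otherwise their trees could be joined below a test of $f$. Replace $C$ by that part.

After at most $\lambda$ replacements no such $f$ exists, and $|C|\ge\theta^\lambda|\operatorname{cov}(A)|$. Let $X=\{f\mid |C\cap D_f|\le\theta|C|\}$. It contains $A$. For $f\notin X$ we have $|C\cap D_f|\ge\frac34|C|$, so Proposition 10 shows that $X\in\mathcal X$. Finally, any $\ell$ features of $X$ together exclude at most half of $C$. □

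## 6 An Algorithm for VC-Dimension

The preceding argument fails already for thresholds on a line, where every set of distinct points can be halved. This section gives a different construction, which works whenever the VC-dimension is bounded.

**Theorem 11.** *For every fixed $d$ there is a polynomial-time algorithm that receives an instance with $vc(I)\le d$ and an integer $b\ge0$, and does the following. If some set of at most $k$ features has at most $b$ errors and coverage at least $c$, it returns a set of $O(k\log k)$ features with at most $2b$ errors and coverage at least $c/k^{O(\log k)}$.*

### 6.1 Dictionaries

Throughout, $\varepsilon$ is the reciprocal of a positive integer. A family $\mathcal C$ of subsets of $P$ is a *$(k,\varepsilon,s)$-dictionary* if for every $A\subseteq F$ with $|A|\le k$, the set $T=\operatorname{cov}(A)$ has *pieces* $C_1,\dots,C_j\in\mathcal C$ with $j\le s$ and
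$$\Bigl|T\setminus\bigcup_i C_i\Bigr|\le\varepsilon|T|,\qquad \sum_i|C_i\setminus T|\le\varepsilon|T| .\tag{1}$$
Both errors are relative to $|T|$, however small $T$ is.

**Theorem 12.** *Suppose that the subgraph of $G(I)$ induced by $P\cup F$ has VC-dimension at most $d$, where $d\ge1$. Then a $(k,\varepsilon,s)$-dictionary with $n^{O(d^2)}$ members and*
$$s=k^{O(d^2\log k)}\,\varepsilon^{-4d}$$
*can be computed in time $n^{O(d^2)}$. The hidden constants are absolute.*

The negative examples play no role here, so this is a statement about arbitrary set systems of bounded VC-dimension.

The error cannot be removed, as the standard example of a projective plane of large order $q$ shows. Let $P$ be its points and let the sets $D_f$ be its lines. If the complement of $k$ lines is an exact union of $s$ sets, one of them contains a $1/(2s)$ fraction of the points. By the expander mixing lemma, such a set misses at most $2sq$ lines. It thus serves at most $(2sq)^k$ of the more than $q^{2k}$ tuples of lines, so at least $(q/2s)^k$ sets are needed.

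**Lemma 13.** *A $(k,1/(8\ell),s)$-dictionary can be converted in polynomial time into a $(k,\ell,4s)$-container family.*

*Proof.* The family consists of $F$ and, for each member $C$ of the dictionary, the set
$$X_C=\{f\in F\mid |C\cap D_f|\le|C|/(2\ell)\}.$$
Let $|A|\le k$ and $T=\operatorname{cov}(A)$. If $T$ is empty, use $F$. Otherwise, call a piece $C$ of $T$ *good* if $|C\setminus T|\le|C|/(2\ell)$. By (1), the other pieces have total size at most $2\ell\cdot|T|/(8\ell)=|T|/4$. The good pieces therefore cover at least half of $T$, and some good piece $C$ has size at least $|T|/(2s)$.

For $f\in A$ we have $C\cap D_f\subseteq C\setminus T$, so $A\subseteq X_C$. Any $\ell$ features of $X_C$ exclude at most half of $C$, which leaves coverage at least $|T|/(4s)$. □

### 6.2 Overview of the Construction

We guess the size $t$ of the unknown set $T=\operatorname{cov}(A)$ and search for $T$ inside a shrinking set $Q$, initially $P$. Progress is measured by the ratio $R=|Q|/t$.

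Partition $Q$ into blocks that each feature leaves almost unsplit on average. A block much larger than $T$ is mostly outside $T$, so some feature of $A$ excludes a substantial part of it. Hence an example of $T$ lies either in a small block, or in the surviving part of a block that *one* feature of $A$ cuts substantially. For each feature these parts are small in total, and passing to them reduces $R$ to $R^{1-1/(6d)}$. Moreover, we need to know the feature only approximately, which leaves $R^{2d}$ possibilities.

The exponents of these numbers of possibilities form a geometric series. The whole search tree therefore has polynomial size, although $T$ is split into up to $k$ parts at each level. After $O(d\log k)$ levels, $R$ is either bounded in terms of $k$, $d$ and $\varepsilon$, or at most $n^{1/k}$. In the first case a single partition finishes the construction. In the second we can afford to approximate all $k$ features at once. Stopping at this point makes $s$ independent of $n$.

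### 6.3 Preliminary Results

For the rest of this section, assume the hypothesis of Theorem 12. All thresholds below are roots of rational numbers, with degree and bit length polynomial in $n$ and $d$. Comparisons with them can thus be made exactly.

**Lemma 14** (representatives)**.** *Let $\emptyset\ne Q\subseteq P$ and $0<\eta\le1$. One can compute in polynomial time a set $F'\subseteq F$ with $|F'|\le(30/\eta)^d$ such that every $f\in F$ has a representative $g\in F'$ with $|(D_f\triangle D_g)\cap Q|\le\eta|Q|$.*

*Proof.* Greedily choose a maximal set of features whose sets $D_g\cap Q$ pairwise differ in more than $\eta|Q|$ examples. The packing theorem of Haussler [1995] states that such a family of VC-dimension at most $d$ has at most $\mathrm e(d+1)(2\mathrm e/\eta)^d$ members. This is at most $(4\mathrm e^2/\eta)^d\le(30/\eta)^d$. □

If $g_1,\dots,g_k$ represent $f_1,\dots,f_k$, the union bound gives
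$$\bigl|\bigl(\operatorname{cov}(\{f_1,\dots,f_k\})\triangle\operatorname{cov}(\{g_1,\dots,g_k\})\bigr)\cap Q\bigr|\le k\eta|Q| .\tag{2}$$
We list a nonempty set of at most $k$ features as $f_1,\dots,f_k$, with repetitions if necessary.

For a partition $\Pi$ of $Q$ and $f\in F$, define
$$\operatorname{cut}_\Pi(f)=\sum_{W\in\Pi}\min\{|W\cap D_f|,\,|W\setminus D_f|\}.$$
The next lemma is a one-sided form of the regularity lemmas for bounded VC-dimension [Alon *et al.*, 2007; Lovász and Szegedy, 2010]. We include a short proof by entropy increment.

**Lemma 15** (partition)**.** *Let $\emptyset\ne Q\subseteq P$ and $0<\eta\le1$. One can compute in polynomial time a partition $\Pi$ of $Q$ into at most $(2/\eta)^{2d}$ blocks such that $\operatorname{cut}_\Pi(f)\le\eta|Q|$ for all $f\in F$.*

*Proof.* Start with $\Pi=\{Q\}$. While some $f$ violates the inequality, split all blocks along $D_f$ and discard empty parts. Each step increases the number of blocks, so the process stops after some number $j\le n$ of steps. If $j\le d$, there are at most $2^d$ blocks and we are done. So let $u=j/d>1$.

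Consider the entropy $H(\Pi)=\sum_{W\in\Pi}\frac{|W|}{|Q|}\log\frac{|Q|}{|W|}$. The binary entropy function satisfies $H_2(p)\ge2\min\{p,1-p\}$. Splitting along $D_f$ therefore increases $H(\Pi)$ by
$$\sum_{W\in\Pi}\frac{|W|}{|Q|}\,H_2\Bigl(\frac{|W\cap D_f|}{|W|}\Bigr)\ge\frac{2\operatorname{cut}_\Pi(f)}{|Q|}>2\eta .$$
The final blocks correspond to distinct neighborhoods in a set of $j$ features. By the Sauer–Shelah lemma [Sauer, 1972], there are at most $(\mathrm ej/d)^d=(\mathrm eu)^d$ of them. Hence
$$2\eta j\le H(\Pi)\le\log|\Pi|\le d\log(\mathrm eu)\le2d\sqrt u .$$
It follows that $u\le\eta^{-2}$, and so $|\Pi|\le(\mathrm e/\eta^2)^d\le(2/\eta)^{2d}$. □

### 6.4 Assembling the Dictionary

The search tree has two kinds of nodes. In both of the following lemmas, $t$ and $L$ are positive integers, and $t/L$ is the number of examples that a node may get wrong. The families they compute do not depend on $A$.

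**Lemma 16** (inner node)**.** *Let $Q\subseteq P$, and suppose that $R=|Q|/t$ is at least $\max\{(6k)^{6d},30kL\}$. One can compute in polynomial time at most $R^{2d}$ subsets of $Q$, called its children, such that:*

**(a)** *every child has size at most $tR^{1-1/(6d)}$;*

**(b)** *if $1\le|A|\le k$ and $|\operatorname{cov}(A)|\le t$, then there are at most $k$ children that together contain all but at most $t/L$ examples of $\operatorname{cov}(A)\cap Q$.*

*Proof.* Apply Lemma 14 with $\eta=1/(kLR)$. This gives a set $F'$ of at most $(30kLR)^d\le R^{2d}$ representatives. Apply Lemma 15 with $\eta=2R^{-1/(3d)}\le1$. This gives a partition $\Pi$ with at most $R^{2/3}$ blocks and
$$\operatorname{cut}_\Pi(g)\le2tR^{1-1/(3d)}\qquad\text{for all }g\in F .$$

Let $S$ be the union of the blocks with fewer than $4t$ examples. Call a block $W$ *heavy for $g$* if $|W\cap D_g|\ge|W|/(2k)$. Let $Z_g$ be the union of the sets $W\setminus D_g$ over all blocks $W$ that are heavy for $g$. The children are the sets
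$$Q_g=S\cup Z_g\qquad(g\in F').$$

For (a), note that $|S|\le4tR^{2/3}\le4tR^{1-1/(3d)}$. A block $W$ that is heavy for $g$ satisfies
$$|W\setminus D_g|\le2k\min\{|W\cap D_g|,\,|W\setminus D_g|\},$$
so $|Z_g|\le2k\operatorname{cut}_\Pi(g)\le4ktR^{1-1/(3d)}$. Since $4k+4\le6k\le R^{1/(6d)}$, we obtain $|Q_g|\le tR^{1-1/(6d)}$.

For (b), let $g_1,\dots,g_k$ represent the features of $A$, and put $T'=\operatorname{cov}(\{g_1,\dots,g_k\})\cap Q$. By (2), the sets $T'$ and $\operatorname{cov}(A)\cap Q$ differ in at most $t/L$ examples. In particular, $|T'|\le2t$. It suffices to show that $T'\subseteq Q_{g_1}\cup\dots\cup Q_{g_k}$.

Let $e\in T'$, and let $W$ be its block. If $|W|<4t$, then $e\in S$. Otherwise, at least half of $W$ lies outside $T'$, and hence in $D_{g_1}\cup\dots\cup D_{g_k}$. So $W$ is heavy for some $g_i$. As $e\in T'$, we have $e\notin D_{g_i}$, and therefore $e\in Z_{g_i}$. □

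**Lemma 17** (leaf node)**.** *Let $R_0\ge30kL$ and $M=\max\{R_0,n^{1/k}\}$, and let $Q\subseteq P$ satisfy $|Q|\le tM$. One can compute in time $n^{O(d)}$ a family $\mathcal F(Q)$ of at most $n^{2d}$ subsets of $Q$ with the following property. If $1\le|A|\le k$, there are at most $R_0^{4d}$ pairwise disjoint members of $\mathcal F(Q)$ whose union $U$ satisfies*
$$|U\triangle(\operatorname{cov}(A)\cap Q)|\le t/L .$$

*Proof.* We may assume $Q\ne\emptyset$. Put $\eta=1/(kLM)$, so that $k\eta|Q|\le t/L$.

Suppose first that $M=n^{1/k}$. Lemma 14 gives at most $(30kLM)^d\le M^{2d}$ representatives. Let $\mathcal F(Q)$ consist of the sets $\operatorname{cov}(\{g_1,\dots,g_k\})\cap Q$ for all $k$-tuples of representatives. There are at most $M^{2dk}=n^{2d}$ tuples. By (2), a single member suffices for each $A$.

Suppose now that $M=R_0$. Let $\mathcal F(Q)$ be the partition $\Pi$ from Lemma 15. It has at most $(2kLR_0)^{2d}\le R_0^{4d}$ blocks, and also at most $n$. For $f\in A$, let $\widetilde D_f$ be the union of the blocks that have more than half of their examples in $D_f$. Then
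$$|\widetilde D_f\triangle(D_f\cap Q)|=\operatorname{cut}_\Pi(f)\le\eta|Q| .$$
The set $U=Q\setminus\bigcup_{f\in A}\widetilde D_f$ is a union of blocks, and it differs from $\operatorname{cov}(A)\cap Q$ in at most $k\eta|Q|\le t/L$ examples. □

*Proof of Theorem 12.* If $\varepsilon<1/n$, the singletons form a suitable dictionary. So assume $\varepsilon\ge1/n$, and put
$$\beta=1-\frac1{6d},\qquad h=\lceil6d\ln k\rceil,\qquad L=\frac{2k^h}{\varepsilon},$$
$$R_0=\max\{(6k)^{6d},30kL\},\qquad M=\max\{R_0,n^{1/k}\}.$$
Then $\beta^h\le1/k$ and $R_0\le k^{O(d\log k)}/\varepsilon$.

*Construction.* For each $t\in\{1,\dots,|P|\}$, build a rooted tree whose nodes carry subsets of $P$. The root carries $P$. A node with set $Q$ is a leaf if $|Q|\le tM$. Otherwise it receives the children given by Lemma 16. Let $\mathcal C$ consist of $P$ and all members of the families $\mathcal F(Q)$, where $Q$ ranges over the leaves of all these trees.

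*Size and running time.* By Lemma 16(a), a node at depth $j$ satisfies $|Q|/t\le n^{\beta^j}$. Hence the depth is at most $h$, and a node at depth $j$ has at most $n^{2d\beta^j}$ children. Each level of each tree therefore has at most
$$n^{2d(1+\beta+\beta^2+\cdots)}=n^{12d^2}$$
nodes. There are at most $n$ trees, and each node takes time $n^{O(d)}$. Both $|\mathcal C|$ and the running time are thus $n^{O(d^2)}$.

*Choice of the pieces.* Let $|A|\le k$ and $T=\operatorname{cov}(A)$. If $A$ is empty, use the piece $P$. If $T$ is empty, use no pieces. Otherwise, consider the tree for $t=|T|$. Mark its root, and for each marked inner node mark the at most $k$ children given by Lemma 16(b). At most $1+k+\dots+k^h\le2k^h$ nodes are marked.

At each marked leaf $Q$, take as pieces the sets given by Lemma 17, and call their union $U_Q$. The total number of pieces is at most
$$2k^hR_0^{4d}\le k^{O(d^2\log k)}\varepsilon^{-4d}.$$

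*The errors.* Suppose that $e\in T$ lies in no piece. Charge $e$ to a deepest marked node $Q$ that contains it. If $Q$ is an inner node, then $e$ lies in none of its marked children. If $Q$ is a leaf, then $e\in(T\cap Q)\setminus U_Q$. In either case, $Q$ is charged at most $t/L$ times. Hence at most $2k^ht/L=\varepsilon t$ examples of $T$ are missed.

The pieces at a marked leaf $Q$ are disjoint subsets of $Q$. Together they contribute $|U_Q\setminus T|\le t/L$ to the sum in (1). This sum is therefore also at most $\varepsilon t$. □

*Proof of Theorem 11.* Take $\ell=O(k\log k)$ from Lemma 8, and apply Theorem 12 with $\varepsilon=1/(8\ell)$. Lemma 13 yields a $(k,\ell,\gamma)$-container family with $\gamma=k^{O(d^2\log k)}\ell^{4d}$. For fixed $d$, this is $k^{O(\log k)}$. Now apply Lemma 8. □

The loss in coverage almost disappears if the explanation may consist of several anchors. Their number is again independent of the amount of data.

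**Corollary 18.** *Fix $d$. Given a yes-instance with $vc(I)\le d$ and $\varepsilon\le1/2$, one can find in polynomial time at most $k^{O(\log k)}\log(1/\varepsilon)$ anchors for $x$, each of size $O(k\log k)$, that together cover at least $(1-\varepsilon)c$ examples.*

*Proof.* Repeatedly apply Theorem 11 with $b=0$ and delete the positive examples just covered. Deletion does not increase the VC-dimension. If $c'<c$ examples have been deleted, the original solution still has coverage at least $c-c'$. So the next anchor covers at least $(c-c')/\gamma$ new examples, and in particular at least one, where $\gamma=k^{O(\log k)}$. After at most $\min\{n,\lceil\gamma\ln(1/\varepsilon)\rceil\}$ rounds, we have $c-c'\le\varepsilon c$. □

## 7 Twin-Width

For bounded twin-width, one level of the search tree suffices, and the loss becomes polynomial. In contrast to the exact algorithm of Ordyniak *et al.* [2023], this approximation runs in polynomial time and needs no contraction sequence.

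**Theorem 19.** *For every fixed $w$,* MA *has a polynomial-time $(O(k\log k),k^{O(1)})$-approximation on instances of twin-width at most $w$.*

Given a linear order on $P$, a *boundary* of $f$ is a pair of consecutive examples of which exactly one lies in $D_f$. In a graph of bounded twin-width, there are only $O(|Y|)$ distinct neighborhoods in any nonempty vertex set $Y$ [Bonnet *et al.*, 2022; Przybyszewski, 2023]. This bounds the VC-dimension, and the spanning paths of low crossing number of Chazelle and Welzl [1989] then give the following.

**Proposition 20.** *For every fixed $w$ there are positive integers $a,d$ with the following property. If $I$ has twin-width at most $w$, then $vc(I)\le d$, and one can compute in polynomial time a linear order on $P$ in which every feature has at most $a\log^2n$ boundaries.*

*Proof of Theorem 19.* Take $a$, $d$ and the order from Proposition 20, and take $\ell$ from Lemma 8. Put
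$$\varepsilon=\frac1{8\ell},\qquad L=\frac k\varepsilon,\qquad R_0=\max\{30kL,(32ak^2)^2\},\qquad M=\max\{R_0,n^{1/k}\}.$$
For $1\le t<|P|$ and $f\in F$, let $Q_{t,f}$ consist of the examples among the $t$ positions on either side of some boundary of $f$. Since $\log n\le4k\,n^{1/(4k)}$, we have
$$|Q_{t,f}|/t\le2a\log^2n\le32ak^2\cdot n^{1/(2k)}\le\max\{(32ak^2)^2,n^{1/k}\}\le M .$$
So Lemma 17 applies to $Q_{t,f}$. Let $\mathcal C$ consist of $P$ and all members of the families $\mathcal F(Q_{t,f})$.

Let $|A|\le k$, $T=\operatorname{cov}(A)$ and $t=|T|$. The cases $T=\emptyset$ and $T=P$ are immediate. Otherwise, each maximal run of consecutive examples of $T$ has length at most $t$, and it has a boundary of some $f\in A$ at one of its ends. Hence $T\subseteq\bigcup_{f\in A}Q_{t,f}$.

Take the pieces from Lemma 17 for these at most $k$ sets. Both errors in (1) are at most $kt/L=\varepsilon t$. Thus $\mathcal C$ is a $(k,\varepsilon,kR_0^{4d})$-dictionary, and $kR_0^{4d}=k^{O(1)}$. Lemmas 13 and 8 complete the proof. □

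## 8 Conclusion

Assuming FPT ≠ W[1], we have classified the hereditary classes of incidence graphs on which the size and the coverage of anchors can both be approximated within factors depending only on $k$. Every proper class admits such an approximation in polynomial time, and the class of all bipartite graphs admits none even in fixed-parameter time.

Ordyniak *et al.* [2023] observed that the coverage does not affect the complexity for any of their parameterizations. Containers give an approximate counterpart on all proper hereditary classes. At a loss of $k^{O(\log k)}$, the problem with coverage reduces to polynomially many problems without it.

One quantitative gap remains. For fixed VC-dimension, our upper bound on the loss is quasi-polynomial in $k$, whereas the lower bound is polynomial. We do not know whether Theorem 12 holds with $(k/\varepsilon)^{O(1)}$ pieces for every fixed $d$.

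## References

[Alon *et al.*, 1987] N. Alon, D. Haussler, and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. *Proc. SoCG 1987*.

[Alon *et al.*, 1995] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4), 1995.

[Alon *et al.*, 2007] N. Alon, E. Fischer, and I. Newman. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM Journal on Computing*, 37(3), 2007.

[Assouad, 1983] P. Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3), 1983.

[Badanidiyuru *et al.*, 2012] A. Badanidiyuru, R. Kleinberg, and H. Lee. Approximating low-dimensional coverage problems. *Proc. SoCG 2012*.

[Balogh *et al.*, 2015] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *Journal of the AMS*, 28(3), 2015.

[Bhore *et al.*, 2026] S. Bhore, T. M. Chan, and P. Manurangsi. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

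[Bonnet *et al.*, 2022] É. Bonnet, E. J. Kim, A. Reinald, S. Thomassé, and R. Watrigant. Twin-width and polynomial kernels. *Algorithmica*, 84, 2022.

[Bringmann *et al.*, 2016] K. Bringmann, L. Kozma, S. Moran, and N. S. Narayanaswamy. Hitting Set for hypergraphs of low VC-dimension. *Proc. ESA 2016*.

[Brönnimann and Goodrich, 1995] H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.

[Chazelle and Welzl, 1989] B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

[Chen and Lin, 2019] Y. Chen and B. Lin. The constant inapproximability of the parameterized dominating set problem. *SIAM Journal on Computing*, 48(2), 2019. See Theorem 2.4 of arXiv:1511.00075.

[Chernikov *et al.*, 2020] A. Chernikov, D. Galvin, and S. Starchenko. Cutting lemma and Zarankiewicz's problem in distal structures. *Selecta Mathematica*, 26, 2020.

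[Cygan *et al.*, 2015] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[Dinur and Manurangsi, 2018] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and Directed Steiner Network. *Proc. ITCS 2018*. arXiv:1805.03867.

[Dreier *et al.*, 2026] J. Dreier, N. Mählmann, and S. Toruńczyk. First-order model checking on monadically dependent graph classes. arXiv:2611.08143, 2026.

[Haussler, 1995] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A*, 69(2), 1995.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[Kundu *et al.*, 2026] M. Kundu, S. Saha, S. Saurabh, and A. Upasana. Fixed budget vs. covering target: The partial set cover boundary for bounded VC-dimension. arXiv:2608.03801, 2026.

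[Lin, 2018] B. Lin. The parameterized complexity of the $k$-biclique problem. *Journal of the ACM*, 65(5), 2018.

[Lovász and Szegedy, 2010] L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. In *An Irregular Mind*. Springer, 2010.

[Malliaris and Shelah, 2014] M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 366(3), 2014.

[Moran *et al.*, 2015] S. Moran, A. Shpilka, A. Wigderson, and A. Yehudayoff. Compressing and teaching for low VC-dimension. *Proc. FOCS 2015*.

[Ordyniak *et al.*, 2023] S. Ordyniak, G. Paesani, and S. Szeider. The parameterized complexity of finding concise local explanations. *Proc. IJCAI 2023*.

[Przybyszewski, 2023] W. Przybyszewski. Distal combinatorial tools for graphs of bounded twin-width. *Proc. LICS 2023*.

[Ribeiro *et al.*, 2018] M. T. Ribeiro, S. Singh, and C. Guestrin. Anchors: High-precision model-agnostic explanations. *Proc. AAAI 2018*.

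[Sauer, 1972] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1), 1972.

[Saxton and Thomason, 2015] D. Saxton and A. Thomason. Hypergraph containers. *Inventiones Mathematicae*, 201(3), 2015.

[Vapnik and Chervonenkis, 1971] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.
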